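\documentclass[12pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp lower deviation estimates for\\ dependent Gaussian extrema}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the probability that a stationary Gaussian field on $\ZZ^d$ satisfying
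Berman's condition has no exceedance of a high level. Its negative logarithm is
asymptotic to the minimum, over Gaussian changes of measure, of the relative
entropy plus the expected number of exceedances. The estimate is uniform over all
finite index sets. We prove it for the maximum when the negative correlations are
summable, and for the maximum modulus when the spectral measure is not purely
singular. For sequences whose correlations merely tend to zero and whose spectral
measure has local dimensions, we express the doubly logarithmic rate of the lower
tail, at levels that are positive fractions of $\sqrt{2\log n}$, in terms of these
dimensions. This rate holds on every Borel set of positive measure in that range.
\end{abstract}

\section{Main results}

Let $(X_k)_{k\in\ZZ}$ be a centred stationary Gaussian sequence with unit variance
and correlation function $r$, and let $M_n=\max_{1\le k\le n}X_k$. Put
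\[
a_n=\sqrt{2\log n},\qquad
b_n=a_n-\frac{\log(\sqrt{2\pi}\,a_n)}{a_n},\qquad
Z_n=\frac{M_n-b_n}{a_n/2}.
\]
For independent variables, $a_n(M_n-b_n)$ converges to the Gumbel law. Berman
\cite{berman} extended this to all sequences with $r(k)\log k\to0$, and Mittal and
Ylvisaker \cite{my} found that the limit changes when $r(k)\log k$ has a positive
limit. Zapata \cite{zapata} recently described the right tail beyond the Gumbel
window in the independent case: for every Borel set $A\subset[0,\infty)$,
\[
\lim_{n\to\infty}\frac{\log\PP(Z_n\in A)}{\log n}=-\essinf_{x\in A}I(x),
\qquad I(x)=x+\frac{x^2}{4}.
\]

Here we treat the left tail, and we allow dependence. Write $\phi$ and $\Phi$ for
the standard normal density and distribution function, and $\Psi=1-\Phi$. For
independent variables and $u\to\infty$, the quantity $-\log\PP(M_n\le u)$ is
asymptotic to the expected number of exceedances $n\Psi(u)$. A dependent sequence
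may have cheaper ways to avoid exceedances: it can lower its mean, or reduce its
variance, at many sites at once. Our main result shows, under the assumptions
below, that these mechanisms account for the whole leading order.

We state it for a centred stationary Gaussian field $(X_i)_{i\in\ZZ^d}$ with unit
variance, correlation function $r$, and spectral measure $\mu$ on
$(\mathbb{R}/\ZZ)^d$. Relative entropy is denoted by $H(\cdot\,|\,\cdot)$.

\begin{theorem}\label{thm:main}
Assume that $r(k)\log|k|\to0$ as $|k|\to\infty$. For a finite non-empty set
$\Lambda\subset\ZZ^d$, a level $u$ and $w\in[0,1]^\Lambda$, consider either of the
following cases.
\begin{itemize}
\item[(a)] $r_-:=\sum_k\max\{-r(k),0\}<\infty$, and
\[
\cN=\#\{i\in\Lambda: X_i>u\},\qquad
dQ_w\propto\exp\Bigl(-\sum_{i\in\Lambda}w_iX_i\Bigr)\,d\PP .
\]
\item[(b)] $\mu$ is not purely singular, and
\[
\cN=\#\{i\in\Lambda: |X_i|>u\},\qquad
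dQ_w\propto\exp\Bigl(-\frac12\sum_{i\in\Lambda}w_iX_i^2\Bigr)\,d\PP .
\]
\end{itemize}
Then, as $u\to\infty$, uniformly in $\Lambda$,
\begin{equation}\label{eq:main}
-\log\PP(\cN=0)\;\sim\;
V_\Lambda(u):=\min_{w\in[0,1]^\Lambda}\bigl\{H(Q_w|\PP)+\EE_{Q_w}\cN\bigr\}.
\end{equation}
\end{theorem}

No relation between $u$ and $|\Lambda|$ is imposed, and $r$ need not vary regularly.
Berman's condition cannot be weakened to $r(k)\log|k|=O(1)$ in case (a); see
Remark~\ref{rem:sharp}. Since $Q_w$ is Gaussian, the function minimized in
\eqref{eq:main} is explicit. With $\Sigma=(r(i-j))_{i,j\in\Lambda}$, it equals
\begin{align*}
&\frac12\ip{w}{\Sigma w}+\sum_i\Psi\bigl(u+(\Sigma w)_i\bigr)&&\text{in case (a)},\\
&\frac12\log\det(\Id+\Sigma\diag w)
+\sum_i\Bigl(2\Psi(u/\sigma_i)-\frac{w_i\sigma_i^2}{2}\Bigr)&&\text{in case (b)},
\end{align*}
where the $\sigma_i^2$ are the diagonal entries of $(\Sigma^{-1}+\diag w)^{-1}$.

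The choice $w=0$ gives the approximation by independent variables. The theorem
tells us how far into the tail this approximation remains valid, and what replaces
it.

\begin{corollary}\label{cor:explicit}
Assume that $r(k)\log|k|\to0$. Let $\Lambda=\{1,\dots,n\}^d$ and $u=u_n\to\infty$.
\begin{itemize}
\item[(i)] If $r_-<\infty$, then $-\log\PP(\max_\Lambda X_i\le u)\sim n^d\Psi(u)$ if
and only if
\[
\kappa_n:=u\phi(u)\,n^{-d}\Var\Bigl(\sum_{i\in\Lambda}X_i\Bigr)\longrightarrow0 .
\]
\item[(ii)] If $r(k)\sim c|k|^{-\beta}$ with $c>0$ and $0<\beta<d$, and
$c\,n^{d-\beta}u\phi(u)\to\kappa\in(0,\infty)$, then
\[
\frac{-\log\PP(\max_\Lambda X_i\le u)}{n^d\Psi(u)}\longrightarrow
\int_{[0,1]^d}\psi\,\bigl(1-\tfrac12\log\psi\bigr)\,dx,
\]
where $\psi$ is the unique continuous solution on $[0,1]^d$ of
\begin{equation}\label{eq:PB}
\psi(x)=\exp\Bigl(-\kappa\int_{[0,1]^d}|x-y|^{-\beta}\psi(y)\,dy\Bigr).
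\end{equation}
\item[(iii)] If $\mu$ has a density $f$ with $\int f\log(1+f)<\infty$, then
$-\log\PP(\max_\Lambda|X_i|\le u)\sim2n^d\Psi(u)$, however slowly $u_n$ grows.
\end{itemize}
\end{corollary}

For instance, all three parts apply to the normalized lattice free field in
dimension $d\ge3$. The lower tail of its maximum changes regime at
$u\phi(u)\asymp n^{-2}$, while that of its maximum modulus does not.

Our second theorem is a counterpart of Zapata's for the left tail. It gives the
exponent only, but it needs neither Berman's condition nor the restrictions in (a)
and (b). Let $d=1$, and define $Z_n^*$ like $Z_n$ with $\max_{1\le k\le n}|X_k|$ in
place of $M_n$. The local dimension of $\mu$ at $\lambda$ is
\[
\dim(\lambda)=\lim_{\varepsilon\downarrow0}
\frac{\log\mu((\lambda-\varepsilon,\lambda+\varepsilon))}{\log\varepsilon}
\in[0,\infty],
\]
when the limit exists.

\begin{theorem}\label{thm:borel}
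Assume that $r(k)\to0$ and that $\dim(\lambda)$ exists for $\mu$-almost every
$\lambda$. Put $\tau(\theta)=\mu\{\lambda:\dim(\lambda)>\theta\}$ and
\[
J^*(x)=\inf\bigl\{\theta\in[0,1]:(1-\theta)\,\tau(\theta)\le(1+x/2)^2\bigr\}.
\]
Then, for every Borel set $A\subset(-2,0)$ of positive Lebesgue measure,
\[
\lim_{n\to\infty}\frac{1}{\log n}\log\log\frac{e}{\PP(Z_n^*\in A)}
=\essinf_{x\in A}J^*(x).
\]
If $\dim(0)$ exists as well, the same holds for $Z_n$, with $J^*$ replaced by
$J=\min\{J^*,\dim(0)\}$.
\end{theorem}

For independent variables, $J=J^*=-I$. In general $J^*$ is a generalized inverse of
$(1-\theta)\tau(\theta)$, so the left tail of the maximum modulus determines the
distribution of the local dimension. Suppose, for example, that $\mu$ has an
absolutely continuous part of mass $m\in(0,1)$ and a singular part of exact
dimension $s\in(0,1)$. With $\alpha=1+x/2$, the rate has a plateau:
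\[
J^*(x)=\begin{cases}
1-\alpha^2,& \alpha^2\ge1-s,\\
s,& m(1-s)\le\alpha^2\le1-s,\\
1-\alpha^2/m,& \alpha^2\le m(1-s).
\end{cases}
\]

\section{Proof of the main results}

We bound $-\log\PP(\cN=0)$ from above by deforming a Gaussian law until it has no
exceedances, while keeping its mean and nearly keeping its covariance. We bound it
from below by optimal transport, testing the Jacobian against a random matrix with
one rank-one term per site.

Write $X_i=\ip{v_i}{g}$, where the $v_i$ are unit vectors in a finite-dimensional
Euclidean space and $g$ has the standard Gaussian law $\gamma$. Let $\cS=\{1\}$ for
the maximum and $\cS=\{-1,1\}$ for the maximum modulus. Put $r_{ij}=r(i-j)$ and
\[
K=\{x: s\ip{v_i}{x}\le u\text{ for all }i\in\Lambda,\ s\in\cS\},
\qquad U=-\log\gamma(K).
\]
Every law $\nu$ on $K$ satisfies $H(\nu|\gamma)\ge U$, with equality for
$\nu=\gamma(\cdot\,|K)$. We also write $H(Y|\gamma)$ for the relative entropy of the
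law of $Y$.

Call a Gaussian law $Q$ with mean $m$ and covariance $C$ \emph{admissible} if
$0<C\le\Id$, and if moreover $m=0$ when $\cS=\{-1,1\}$. We attach to it the
quantities
\begin{gather*}
\sigma_i=|C^{1/2}v_i|,\qquad \bar v_i=v_i/\sigma_i,\qquad e_i=C^{1/2}\bar v_i,\qquad
\rho_{ij}=\ip{e_i}{e_j},\\
h_i=\frac{u-\ip{v_i}{m}}{\sigma_i},\qquad p_i=\Psi(h_i),\qquad \phi_i=\phi(h_i),\qquad
q_i=h_i\phi_i,\\
L=\min_ih_i,\qquad D=H(Q|\gamma),\qquad N=|\cS|\sum_ip_i,\qquad
B=\sum_{i,j}q_iq_j\rho_{ij}^2 .
\end{gather*}
Thus the $e_i$ are unit vectors and $N=\EE_Q\cN$. In the proof of
Theorem~\ref{thm:main}, the symbols $o(\cdot)$ and $O(\cdot)$ refer to $L\to\infty$
and are uniform in $\Lambda$ and in the sites.

Let $\|\cdot\|$ be the Hilbert--Schmidt norm. If $Y$ has covariance $\Gamma\le\Id$,
then
\begin{equation}\label{eq:HS}
\|\Id-\Gamma\|^2\le4H(Y|\gamma).
\end{equation}
Indeed, Gaussian laws maximize entropy for a given covariance, so
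$H(Y|\gamma)\ge\frac12\tr(\Gamma-\Id-\log\Gamma)$, and
$c-1-\log c\ge(1-c)^2/2$ on $(0,1]$. By the Brascamp--Lieb inequality \cite{bl},
$\Gamma\le\Id$ holds whenever $Y$ has a log-concave density with respect to $\gamma$.

We need four lemmas. The first is a one-sided version of \v{S}id\'ak's inequality
\cite{sidak}. It is of the same kind as the centred correlation inequalities of
Szarek and Werner \cite{sw} and of Nakamura and Tsuji \cite{nt}; we give a direct
proof.

\begin{lemma}\label{lem:sidak}
Let $(e_j)$ be finitely many unit vectors and let $t_j\ge t_0\ge1$. There is a centred
law $\nu$ on $\{z:\ip{e_j}{z}\le t_j\text{ for all }j\}$, with a log-concave density
with respect to $\gamma$, such that
\[
H(\nu|\gamma)\le(1+\varepsilon(t_0))\sum_j\Psi(t_j).
\]
Here $\varepsilon$ is a universal function with $\varepsilon(t_0)\to0$ as
$t_0\to\infty$.
\end{lemma}

\begin{proof}
We may assume that the $e_j$ are distinct. For $a\ge0$ let
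\[
P_a=\{z:\ip{e_j}{z}\le t_j+a\text{ for all }j\},\qquad
F(a,\theta)=\log\int_{P_a}e^{\ip{\theta}{z}}\,d\gamma(z).
\]
The origin is interior to $P_a$, so $F(a,\cdot)$ is strictly convex and coercive.
Let $\theta_a$ be its minimizer. The law
$\nu_a\propto e^{\ip{\theta_a}{z}}\mathbf 1_{P_a}\gamma$ is centred, and
$G(a):=H(\nu_a|\gamma)=-F(a,\theta_a)$. Since $P_a$ contains the centred ball of
radius $a$, Jensen's inequality on that ball gives $G(a)\to0$ as $a\to\infty$. The
function $F$ is $C^1$, and the envelope theorem gives
\[
-G'(a)=\partial_aF(a,\theta_a)=\sum_jf_j(t_j+a),
\]
where $f_j$ is the density of $\ip{e_j}{z}$ under $\nu_a$, obtained by integrating
over hyperplanes. By Pr\'ekopa's theorem, $f_j/\phi$ is log-concave.

Fix $j$, put $t=t_j+a$, and choose $b\ge0$ such that $b+\vartheta=t$, where
$\vartheta=\phi(b)/\Phi(b)$. The density $f_*(x)=\phi(x-\vartheta)/\Phi(b)$ on
$(-\infty,t]$ is centred, and $f_*(t)=\vartheta\sim\phi(t)$ as $t\to\infty$.
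Suppose that $f_j(t)>f_*(t)$. As $f_j/f_*$ is log-concave, $\{f_j>f_*\}$ is then an
interval with right endpoint $t$ and a finite left endpoint $x_0$. Hence
$\int(x-x_0)(f_j-f_*)\,dx>0$, which is impossible for two centred probability
densities. Therefore $f_j(t)\le(1+\varepsilon(t_0))\phi(t)$. Integrate over
$a\in(0,\infty)$ and take $\nu=\nu_0$.
\end{proof}

The next bound requires no assumption on the correlations.

\begin{lemma}\label{lem:upper}
For admissible $Q$ we have $U\le(1+o(1))(D+N)$ as $L\to\infty$, uniformly in $Q$ and
in the vectors $v_i$.
\end{lemma}

\begin{proof}
Index the constraints by $j=(i,s)$, with $e_j=se_i$ and $h_j=h_i$. Fix
$\delta\in(0,1)$. Let $\xi'$ have the law $\gamma$ conditioned on
$|\ip{e_j}{\xi'}|\le(1+\delta/4)h_j$ for all $j$. By \v{S}id\'ak's inequality,
\[
D':=H(\xi'|\gamma)\le-\sum_j\log\bigl(1-2\Psi((1+\delta/4)h_j)\bigr)=o(N).
\]
Given $\xi'$, let $\xi''$ have the law constructed in Lemma~\ref{lem:sidak} for
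\[
t_j=\frac{h_j-\sqrt{1-\delta}\,\ip{e_j}{\xi'}}{\sqrt\delta}\ge\frac{\sqrt\delta}{4}L .
\]
The density of $\ip{e_j}{\xi'}$ is $\phi$ times an even function that decreases in
$|x|$. The even part of $x\mapsto\Psi((h_j-\sqrt{1-\delta}\,x)/\sqrt\delta)$ increases
in $|x|$. By Chebyshev's association inequality, $\EE\Psi(t_j)$ is at most its value
for unconditioned $\xi'$, which is $\Psi(h_j)$. So the mean conditional relative
entropy $D''$ of $\xi''$ is at most $(1+o(1))N$.

The vector $Y=\sqrt{1-\delta}\,\xi'+\sqrt\delta\,\xi''$ is centred and satisfies
$m+C^{1/2}Y\in K$. The chain rule and the data processing inequality give
$H(Y|\gamma)\le D'+D''$. Since $\EE[\xi''|\xi']=0$, applying \eqref{eq:HS} to $\xi'$
and conditionally to $\xi''$ shows that the covariance $\Gamma$ of $Y$ satisfies
\[
\|\Id-\Gamma\|\le2\sqrt{D'}+2\delta\sqrt{D''}.
\]
Also $\|\Id-C\|\le2\sqrt D$. As $\log(dQ/d\gamma)$ is a quadratic polynomial, we get
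\begin{align*}
U\le H(m+C^{1/2}Y|\gamma)
&=H(Y|\gamma)+D+\tfrac12\tr\bigl((\Id-C)(\Id-\Gamma)\bigr)\\
&\le(1+\delta+o(1))(D+N).
\end{align*}
Finally, $\delta$ is arbitrary.
\end{proof}

We record some consequences of the decay of $r$. If $r(k)\to0$, then for every $b>0$
there is a constant $k_b$, independent of $\Lambda$, such that
\begin{equation}\label{eq:degree}
\#\{j:|\ip{x}{v_j}|>b\}\le k_b\qquad\text{whenever }|x|\le1 .
\end{equation}
Indeed, call this set $E$ and pair $x$ with a signed sum of the $v_j$, $j\in E$. This
gives
\[
b^2|E|^2\le\sum_{i,j\in E}|r_{ij}|
\le\tfrac12b^2|E|^2+|E|\,\#\{k:|r(k)|>b^2/2\}.
\]
Next, put $h_{ij}=\max\{h_i,h_j\}$. Call the pair $(i,j)$ \emph{near} if
$|i-j|\le\exp(h_{ij}^2/(16d))$, and \emph{far} otherwise. Berman's condition gives
\begin{equation}\label{eq:far}
h_ih_j|r_{ij}|=o(1)\qquad\text{for far pairs}.
\end{equation}
For a near pair with $h_j\ge h_i$ and large $L$, we have $q_i\le2h_j^2p_i$, whence
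\[
q_iq_je^{h_j^2/16}\le p_ie^{-h_j^2/4}\le p_ie^{-L^2/8}\max\{1,|i-j|\}^{-2d}.
\]
Summing, we obtain
\begin{equation}\label{eq:near}
\sum_{(i,j)\text{ near}}q_iq_je^{h_{ij}^2/16}=o(N).
\end{equation}

We now select the Gaussian law for which Lemma~\ref{lem:upper} will be sharp. The law
of $g$ under $Q_w$ is admissible. In case (a) it has $m=-\sum_iw_iv_i$ and $C=\Id$, and
in case (b) it has $m=0$ and $C^{-1}=\Id+\sum_iw_iv_iv_i^\top$. For every
$w\in[0,1]^\Lambda$,
\begin{equation}\label{eq:levels}
L\ge u-r_-\quad\text{in case (a)},\qquad L\ge u\quad\text{in case (b)}.
\end{equation}

\begin{lemma}\label{lem:fixed}
Under the assumptions of Theorem~\ref{thm:main}, for large $u$ there is
$w\in[0,1]^\Lambda$ such that, for $Q=Q_w$ and all $i$,
\begin{equation}\label{eq:fixed}
w_i=\phi_i\quad\text{in case (a)},\qquad
w_i=2q_i/\sigma_i^2\quad\text{in case (b)}.
\end{equation}
This law satisfies $\sigma_i\ge c_0$ and $|\rho_{ij}|\le1-c_0$ for $i\ne j$, where
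$c_0\in(0,1)$ depends only on $r$. Moreover, $B=o(D+N)$ in case (a) and $B\le D$ in
case (b).
\end{lemma}

\begin{proof}
The right-hand sides in \eqref{eq:fixed} are continuous in $w$. They lie in $[0,1]$
for large $u$, because in case (b) we have $2q_i/\sigma_i^2=2h_i^3\phi(h_i)/u^2$.
Brouwer's theorem provides a solution.

In case (a), $\sigma_i=1$ and $\rho_{ij}=r_{ij}$. We have $\sup_{k\ne0}|r(k)|<1$, since
$r(k)\to0$ and $|r(k)|=1$ would force $|r(lk)|=1$ for all integers $l$. Further,
\[
\sum_{i,j}\phi_i\phi_j|r_{ij}|\le\ip{w}{\Sigma w}+2r_-\sum_i\phi_i^2=2D+o(N).
\]
Together with \eqref{eq:far} and \eqref{eq:near}, this gives $B=o(D+N)$.

In case (b), let $f$ be the density of the absolutely continuous part of $\mu$. Let
$r_0$ and $\Sigma_0$ be the covariance function and matrix with spectral density
$\min\{f,1\}$. Then $0<\Sigma_0\le\Id$ and $\Sigma_0\le\Sigma$. The covariance of $X$
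under $Q_w$ therefore satisfies
\[
(\Sigma^{-1}+\diag w)^{-1}\ge(\Sigma_0^{-1}+\Id)^{-1}\ge\Sigma_0/2 .
\]
Hence $\sigma_i^2\ge r_0(0)/2$ and, for $i\neq j$,
\[
2(1\pm\rho_{ij})=\Var_{Q_w}(X_i/\sigma_i\pm X_j/\sigma_j)
\ge r_0(0)-\sup_{k\ne0}|r_0(k)|.
\]
The last quantity is positive, as before, because $r_0(k)\to0$. Finally,
\eqref{eq:fixed} gives $\Id-C=2\sum_iq_ie_ie_i^\top$, so $4B=\|\Id-C\|^2\le4D$ by
\eqref{eq:HS}.
\end{proof}

The correlations $\rho_{ij}$ are not known to satisfy Berman's condition. The next
lemma gets around this by comparing tensor powers. Let $\xi$ have law $\gamma$ and
put $\xi_i=\ip{e_i}{\xi}$.

\begin{lemma}\label{lem:hermite}
Let $Q$ be the law in Lemma~\ref{lem:fixed}. Let $f_i$ be functions supported in
$[-2h_i,2h_i]$ with $\EE|f_i(\xi_i)|\le2\phi_i$ and $\EE f_i(\xi_i)^2=O(p_i)$. Let
$\tilde f_i$ be $f_i$ minus its Hermite components of degrees $0$ and $1$. Then
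\begin{align}
\EE\Bigl|\sum_i\tilde f_i(\xi_i)\bar v_i\Bigr|^2
&\le c_0^{-2}\sum_i\EE f_i(\xi_i)^2+o(B+N),\label{eq:herm1}\\
\EE\Bigl\|\sum_if_i(\xi_i)\,e_i\otimes e_i\Bigr\|^2
&\le\sum_i\EE f_i(\xi_i)^2+o(B+N).\label{eq:herm2}
\end{align}
\end{lemma}

\begin{proof}
Let $c_{il}$ be the coefficient of $f_i$ on the normalized Hermite polynomial of degree
$l$. Both left-hand sides have the form
\[
\sum_l\Bigl\|\sum_ic_{il}\,\mathbf t_i\otimes e_i^{\otimes l}\Bigr\|^2,
\]
with $\mathbf t_i=\bar v_i$ and $l\ge2$ in \eqref{eq:herm1}, and with
$\mathbf t_i=e_i\otimes e_i$ and $l\ge0$ in \eqref{eq:herm2}. Put $b=c_0^2/288$ and
$\varepsilon=1/(32\log(1/b))$. Split the random sum into a low part, made of the terms
with $l\le\varepsilon h_i^2$, and a high part, made of the others.

\emph{The low part.} The monic Hermite polynomial of degree $l$ is
$\EE(x+\sqrt{-1}\,\xi_i)^l$, so it is at most $(|x|+\sqrt l)^l$ in modulus. Thus
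\[
|c_{il}|\le2\phi_i(3h_i)^l/\sqrt{l!}\qquad\text{for }l\le\varepsilon h_i^2 .
\]
Each tensor contains at least two factors $e_i$. Keep two of them and replace the
others by $\bar v_i$. This cannot decrease the norm of the sum over $i$, because
$e_i=C^{1/2}\bar v_i$ and $C^{1/2}$ is a contraction. Now expand the squares and put
$x_{ij}=9h_ih_j|r_{ij}|/c_0^2$. In both cases the second moment of the low part is at
most
\[
36\sum_{i,j}q_iq_j\rho_{ij}^2
\Bigl(L^{-2}+\sum_{1\le l\le\varepsilon h_{ij}^2}\frac{x_{ij}^l}{l!}\Bigr).
\]
Far pairs contribute $o(B)$ by \eqref{eq:far}. For every pair, the inner sum is at most
$b^{-\varepsilon h_{ij}^2}e^{bx_{ij}}\le e^{h_{ij}^2/16}$. So near pairs contribute
$o(N)$ by \eqref{eq:near}.

\emph{The high part.} The diagonal terms of its second moment add up to at most
$\sum_i\|\mathbf t_i\|^2\EE f_i(\xi_i)^2$. By the Cauchy--Schwarz inequality in $l$, the
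other terms are bounded by a constant times
\[
\sum_{i\ne j}\sqrt{p_ip_j}\,|\rho_{ij}|^{\varepsilon h_{ij}^2}.
\]
Put $\eta=e^{-2/\varepsilon}$. If $|\rho_{ij}|\le\eta$, the summand is at most
$\rho_{ij}^2\eta^{-2}e^{-2h_{ij}^2}$. Since $q_iq_j\ge e^{-h_{ij}^2}$ for large $L$, these
pairs contribute $o(B)$. If $|\rho_{ij}|>\eta$, then $|\ip{C^{1/2}e_i}{v_j}|>c_0\eta$. By
\eqref{eq:degree}, each site belongs to boundedly many such pairs, so they contribute
$O((1-c_0)^{\varepsilon L^2}N)=o(N)$.

The triangle inequality in $L^2$ finishes the proof, because
$\sum_i\EE f_i(\xi_i)^2=O(N)$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:upper} and \eqref{eq:levels} give $U\le(1+o(1))V_\Lambda(u)$. For the
converse, let $Q$ be the law in Lemma~\ref{lem:fixed}. Since $D+N\ge V_\Lambda(u)$, it is
enough to show that $U\ge(1-o(1))(D+N)$.

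\emph{Step 1: test functions.} Fix $A\ge1$ and put $\ell_i=h_i^{-1/2}$. Let $\chi_i$ be the
continuous function that equals $1$ on $[h_i-\ell_i,h_i+A/h_i]$, vanishes outside
$[h_i-2\ell_i,h_i+2A/h_i]$, and is affine on the two remaining intervals. Define the
non-negative functions
\[
\omega_i=\phi_i\chi_i/\phi,\qquad
z_i=\phi_i(\chi_i')_+/\phi,\qquad
y_i=\phi_i(\chi_i')_-/\phi .
\]
Then $x\omega_i(x)-\omega_i'(x)=y_i(x)-z_i(x)$. With all functions evaluated at a standard
normal variable $\xi_i$, direct integration gives, for large $L$,
\begin{equation}\label{eq:moments}
\begin{gathered}
\EE y_i=\EE z_i=\phi_i,\qquad \EE[\xi_iz_i]=(h_i-\tfrac32\ell_i)\phi_i,\qquad
\EE\omega_i\le\phi_i,\\
\EE z_i^2\le\phi_i\ell_i^{-1}e^{-h_i\ell_i/2}=o(p_i),\qquad \EE\omega_i^2=O(p_i).
\end{gathered}
\end{equation}
We also claim that
\begin{equation}\label{eq:gain}
\EE\log(1+\omega_i)-\tfrac32\ell_i\phi_i\ge(c_A-o(1))\,p_i,
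\end{equation}
where
\[
c_A=\int_{-\infty}^A\bigl(e^{-t}\log(1+e^t)-\mathbf 1_{\{t<0\}}\bigr)\,dt
=1+A-(1+e^{-A})\log(1+e^A).
\]
To see this, note that $\frac32\ell_i=\int_{-\infty}^{h_i}\chi_i$ and substitute
$x=h_i+t/h_i$. The left-hand side of \eqref{eq:gain} becomes
\[
\frac{\phi_i}{h_i}\int\Bigl(\frac{\log(1+\chi_ia)}{a}-\chi_i\mathbf 1_{\{t<0\}}\Bigr)\,dt,
\qquad a=e^{t+t^2/(2h_i^2)} .
\]
The integrand is non-negative for $t>0$, and it is at most $e^{t/2}$ in modulus for
$t<0$. Fatou's lemma gives \eqref{eq:gain}. Observe that $c_A\to1$ as $A\to\infty$.

\emph{Step 2: transport.} Let $T$ be the Brenier map from $\gamma$ to the image of
$\gamma(\cdot\,|K)$ under $x\mapsto C^{-1/2}(x-m)$. The target is uniformly log-concave, so
$T$ is Lipschitz by Caffarelli's theorem \cite{caffarelli}. Almost everywhere, its
Jacobian $\nabla T$ is symmetric positive definite and satisfies the change of variables
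formula \cite{mccann}. Put $\Theta=C^{1/2}(T(\xi)-\xi)$. Then $m+C^{1/2}\xi$ has law $Q$,
and $m+C^{1/2}\xi+\Theta$ has law $\gamma(\cdot\,|K)$. Subtracting their relative
entropies gives
\begin{equation}\label{eq:entropy}
U-D=\EE\ip{m+C^{1/2}\xi}{\Theta}+\tfrac12\EE|\Theta|^2-\EE\log\det\nabla T(\xi).
\end{equation}
Define
\[
\Omega_i(x)=\sum_{s\in\cS}\omega_i(sx),\qquad
\zeta_i(x)=\sum_{s\in\cS}s\,z_i(sx),\qquad
W=\sum_i\Omega_i(\xi_i)\,e_ie_i^\top .
\]
The matrix $(\Id+W)\nabla T$ has positive eigenvalues. Applying $\log x\le x-1$ to them,
we get
\begin{equation}\label{eq:logdet}
-\log\det\nabla T\ge\log\det(\Id+W)-\tr(\nabla T-\Id)-\tr(W\nabla T).
\end{equation}
Gaussian integration by parts gives $\EE\tr(\nabla T-\Id)=\EE\ip{C^{-1/2}\xi}{\Theta}$ and
\[
\EE\tr(W\nabla T)=\sum_{i,s}\EE\bigl[(y_i-z_i)(s\xi_i)\,s\ip{e_i}{T(\xi)}\bigr].
\]
In the terms with $y_i$ we use the constraint $s\ip{e_i}{T(\xi)}\le h_i$. In the terms with
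$z_i$ we write $\ip{e_i}{T(\xi)}=\xi_i+\ip{\bar v_i}{\Theta}$. By \eqref{eq:moments},
\[
\EE\tr(W\nabla T)\le\tfrac32|\cS|\sum_i\ell_i\phi_i
-\EE\Bigl\langle\sum_i\zeta_i(\xi_i)\bar v_i,\Theta\Bigr\rangle .
\]
Put
\[
R=m+(C^{1/2}-C^{-1/2})\xi+\sum_i\zeta_i(\xi_i)\bar v_i .
\]
Since $\ip{R}{\Theta}\ge-|R|^2-\frac14|\Theta|^2$, relations \eqref{eq:entropy} and
\eqref{eq:logdet} yield
\begin{equation}\label{eq:key}
U\ge D+\EE\log\det(\Id+W)-\tfrac32|\cS|\sum_i\ell_i\phi_i-\EE|R|^2+\tfrac14\EE|\Theta|^2 .
\end{equation}

\emph{Step 3: the determinant.} Abbreviate $\Omega_i(\xi_i)$ to $\Omega_i$. We have
$\det(\Id+W)=\det(\Id+G)$, where $G_{ij}=\sqrt{\Omega_i\Omega_j}\,\rho_{ij}$. Let $G_0$ and
$G_1$ be the diagonal and off-diagonal parts of $G$. For $t\in[0,1]$, the matrix $G_0+tG_1$
is positive semidefinite. Hence $t\mapsto\log\det(\Id+G_0+tG_1)$ has second derivative at
least $-\|G_1\|^2$. Its first derivative vanishes at $0$, so
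\[
\log\det(\Id+W)\ge\sum_i\log(1+\Omega_i)-\frac12\sum_{i\ne j}\rho_{ij}^2\Omega_i\Omega_j .
\]
The last sum equals $\|W\|^2-\sum_i\Omega_i^2$. Its expectation is $o(B+N)$, by
\eqref{eq:herm2} and \eqref{eq:moments}. The functions $\omega_i(x)$ and $\omega_i(-x)$
have disjoint supports, so \eqref{eq:gain} gives
\begin{equation}\label{eq:det}
\EE\log\det(\Id+W)-\tfrac32|\cS|\sum_i\ell_i\phi_i\ge c_AN-o(B+N).
\end{equation}

\emph{Step 4: the remainder.} Decompose $R$ into its Hermite components $R_0$, $R_1$ and
$R_{\ge2}$. By \eqref{eq:herm1} with $f_i=\zeta_i$, and by \eqref{eq:moments}, we have
$\EE|R_{\ge2}|^2=o(B+N)$.

In case (a), $R_0=m+\sum_i\phi_iv_i=0$ by \eqref{eq:fixed}. Also
$R_1=\sum_i(h_i-\frac32\ell_i)\phi_i\xi_iv_i$, so $\EE|R_1|^2\le B=o(D+N)$.

In case (b), $R_0=0$ because $m=0$ and $\zeta_i$ is odd. By \eqref{eq:fixed},
\[
C^{-1}-\Id=2\sum_iq_i\bar v_i\bar v_i^\top,\qquad\text{so}\qquad
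(C^{1/2}-C^{-1/2})\xi=-2\sum_iq_i\xi_i\bar v_i .
\]
Hence $R_1=-3FC^{1/2}\xi$, where $F=\sum_i\ell_i\phi_i\bar v_i\bar v_i^\top$. For any vectors
$x,y$, the Cauchy--Schwarz inequality gives
\[
\ip{y}{Fx}^2\le\ip{y}{C^{-1}y}\sum_i\frac{\ell_i^2\phi_i^2}{2q_i}\ip{\bar v_i}{x}^2 .
\]
With $y=CFx$, this bounds $|C^{1/2}Fx|^2$ by the last sum. Summing over $x$ in an
orthonormal basis, we find
\[
\EE|R_1|^2=9\|C^{1/2}F\|^2\le\frac{9}{2c_0^2}\sum_i\frac{\ell_i^2\phi_i}{h_i}=o(N).
\]

In both cases $B=O(D+N)$, and therefore $\EE|R|^2=o(D+N)$. Insert this and
\eqref{eq:det} into \eqref{eq:key}. Letting first $u\to\infty$ and then $A\to\infty$, we
conclude that
\begin{equation}\label{eq:final}
U\ge(1-o(1))(D+N)+\tfrac14\EE|\Theta|^2 ,
\end{equation}
which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
By Theorem~\ref{thm:main}, it suffices to estimate $V=V_\Lambda(u)$. In case (a), $\Psi$ is
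convex on $[0,\infty)$, so it lies above its tangent at any $t_i\ge0$. Completing the
square in $w$ gives, for $u\ge r_-$,
\begin{equation}\label{eq:dual}
V\ge\sum_i\bigl(\Psi(t_i)+(t_i-u)\phi(t_i)\bigr)
-\frac12\sum_{i,j}r_{ij}\phi(t_i)\phi(t_j).
\end{equation}

(i) Put $N_0=n^d\Psi(u)$. The choices $w=0$ and $t_i=u$ give
$1\ge V/N_0\ge1-(\frac12+o(1))\kappa_n$, which proves sufficiency. Conversely, suppose that
$\kappa_n$ stays away from $0$ along a subsequence. Then
$s_n:=n^{-d}\Var(\sum_\Lambda X_i)\to\infty$ along it. A cube of side $2n$ is a union of
$2^d$ cubes of side $n$, so
\[
4^dn^ds_n\ge(2n)^ds_{2n}\ge n^d\sum_{|k|_\infty<n}\max\{r(k),0\}-(2n)^dr_- .
\]
Hence $\sum_{|k|_\infty<n}|r(k)|=O(s_n)$. Take $w_i=t/(us_n)$ with a small fixed $t>0$. The
numbers $u(\Sigma w)_i$ are $O(t)$ and their average is $t$. Since
$\Psi(u+x/u)\sim e^{-x}\Psi(u)$ for bounded $x$,
\[
V/N_0\le\frac{t^2}{2\kappa_n}+1-t+O(t^2)+o(1).
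\]
For small $t$ this is bounded away from $1$.

(ii) Equation \eqref{eq:PB} has a continuous solution with $0<\psi\le1$ by Schauder's
theorem. It is unique because the kernel is positive semidefinite and the logarithm is
strictly increasing. For $w_i=\phi(u)\psi(i/n)$, convergence of Riemann sums gives
$u(\Sigma w)_i+\log\psi(i/n)\to0$ uniformly in $i$. This choice gives the upper bound
$\int\psi-\frac12\int\psi\log\psi$ for $\limsup V/N_0$. The choice
$t_i=u-u^{-1}\log\psi(i/n)$ in \eqref{eq:dual} gives the same lower bound for
$\liminf V/N_0$.

(iii) Put $b=2u\phi(u)$ and $G(t)=t-\log(1+t)$. For $u\ge2$, the function
$c\mapsto2\Psi(u/\sqrt c)$ is convex on $(0,1]$, with slope $b/2$ at $c=1$. By the Gibbs
variational principle,
\[
H(Q_w|\PP)+\frac b2\sum_i\sigma_i^2\ge\frac12\log\det(\Id+b\Sigma).
\]
Consequently $0\le2n^d\Psi(u)-V\le\frac12\tr G(b\Sigma)$. The eigenvalues of $\Sigma$ are
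$\int|P_j|^2f$ for orthonormal trigonometric polynomials $P_j$ with $\sum_j|P_j|^2=n^d$.
Jensen's inequality and $G(t)\le\min\{t,t^2\}$ now give
\[
n^{-d}\tr G(b\Sigma)\le\int G(bf)\le b^{3/2}+b\int_{\{f>b^{-1/2}\}}f
=o\Bigl(\frac{b}{\log(1/b)}\Bigr)=o(\Psi(u)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:borel}]
We treat both statements together: when $\cS=\{-1,1\}$, read $Z_n^*$ for $Z_n$ and $J^*$
for $J$. Fix $x\in(-2,0)$, and put $\alpha=1+x/2$, $\Lambda=\{1,\dots,n\}$ and
$u=b_n+a_nx/2\sim\alpha a_n$. We first show that
\begin{equation}\label{eq:exponent}
\frac{\log(1+U)}{\log n}\longrightarrow J(x).
\end{equation}
Regard the complex space $L^2(\mu)$ as a real Hilbert space, and take
$v_k(\lambda)=e^{2\pi\sqrt{-1}\,k\lambda}$. For each $n$ we work in a finite-dimensional
subspace containing all the vectors used. Write $\mu(\lambda,\varepsilon)$ for the mass
of the arc $(\lambda-\varepsilon,\lambda+\varepsilon)$.

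\emph{Upper bound.} Let $J^*(x)<\theta<1$, so that $(1-\theta)\tau(\theta)\le\alpha^2$, and
let $0<\eta<1/40$. By Fatou's lemma, the sets
$E_n=\{\lambda:\mu(\lambda,1/n)\ge n^{-\theta-\eta}\}$ satisfy
$\mu(E_n^c)\le\tau(\theta)+\eta$ for large $n$. Divide the circle into
$\lceil n/\eta\rceil$ equal arcs. Their $1/n$-neighbourhoods have bounded overlap, so only
$O(n^{\theta+\eta})$ arcs meet $E_n$. Let $F$ be the space of functions that are constant on
each of these arcs and vanish elsewhere. For $1\le k\le n$,
\[
\dist(v_k,F)^2\le\mu(E_n^c)+(2\pi\eta)^2\le\tau(\theta)+2\eta .
\]
Apply Lemma~\ref{lem:upper} with $m=0$, and with $C=\eta\,\Id$ on $F$ and $C=\Id$ on
$F^\perp$. Then $\sigma_k^2\le\tau(\theta)+3\eta$, and
\[
U\le O(n^{\theta+\eta})+n^{1-\alpha^2/(\tau(\theta)+3\eta)+o(1)} .
\]
Letting $\eta\downarrow0$ and $\theta\downarrow J^*(x)$ bounds the upper limit in
\eqref{eq:exponent} by $J^*(x)$.

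If $\cS=\{1\}$ and $\dim(0)<\infty$, we may also take $C=\Id$ and
$m=-4a_n\mathbf 1_\Delta/\mu(\Delta)$, where $\Delta=(-\frac1{6n},\frac1{6n})$. Then
$\ip{v_k}{m}\le-2a_n$, so $N\le1$, while $D=8a_n^2/\mu(\Delta)=n^{\dim(0)+o(1)}$. This
completes the upper bound.

\emph{Lower bound.} We may assume that $J(x)>0$. Let $0<\theta<J(x)$, so that
$(1-\theta)\tau(\theta)>\alpha^2$. For a large constant $c$, the symmetric closed set
\[
E=\{\lambda:\mu(\lambda,\varepsilon)\le c\,\varepsilon^\theta\text{ for all }\varepsilon>0\}
\]
has mass $\sigma^2:=\mu(E)>\alpha^2/(1-\theta)$. In this part of the proof put
\[
e_k=\frac{\mathbf 1_Ev_k}{\sigma},\qquad \rho_{jk}=\ip{e_j}{e_k},\qquad
\xi_k=\ip{e_k}{g},\qquad h=\frac{u+1}{\sigma},\qquad p=\Psi(h).
\]
Then $\ip{e_j}{v_k}=\sigma\rho_{jk}$, and $np\ge n^\theta$ for large $n$. Let
$f(t)=\sum_{s\in\cS}s\mathbf 1_{\{st>h\}}$ and $Y=\sum_kf(\xi_k)v_k$. Pairing $Y$ with
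$g-y$, where $y$ is the point of $K$ nearest to $g$, gives
\[
|Y|\dist(g,K)\ge\sum_{k,s}\mathbf 1_{\{s\xi_k>h\}}(sX_k-u).
\]
Since $\EE[X_k|\xi_k]=\sigma\xi_k$, the right-hand side has mean at least $np$. Talagrand's
transport inequality \cite{talagrand} gives $\EE\dist(g,K)^2\le2U$. Therefore
\begin{equation}\label{eq:ratio}
2U\ge(np)^2/\EE|Y|^2 .
\end{equation}

Let $\hat f_l$ be the normalized Hermite coefficients of $f$, so that
$\EE|Y|^2=\sum_{j,k}r_{jk}\sum_l\hat f_l^2\rho_{jk}^l$. We have $\sum_l\hat f_l^2\le2p$. For
fixed $\eta\in(0,1)$, Gaussian hypercontractivity and $p\ge1/n$ give
\[
\sum_l\hat f_l^2\eta^l\le(2p)^{2/(1+\eta)}\le4p^2n^{2\eta}.
\]
By \eqref{eq:degree}, only $O(n)$ pairs have $|\rho_{jk}|>\eta$. For the other pairs and
$l\ge2$ we use $|\rho_{jk}|^l\le\eta^{l-2}\rho_{jk}^2$. It follows that
\begin{equation}\label{eq:Y}
\EE|Y|^2\le\hat f_0^2\sum_{j,k}r_{jk}
+O(p^2n^{2\eta})\Bigl(\Bigl|\sum_{j,k}r_{jk}\rho_{jk}\Bigr|+\sum_{j,k}\rho_{jk}^2\Bigr)+O(np).
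\end{equation}
The kernel $G_n(\lambda)=|\sum_{k=1}^nv_k(\lambda)|^2$ is at most
$\min\{n^2,|\lambda|^{-2}\}$ for $|\lambda|\le1/2$. A dyadic decomposition shows that
$\int G_n(\lambda-\lambda')\,d\mu(\lambda')=O(n^{2-\theta})$, uniformly in $\lambda\in E$.
Hence
\[
\sigma^2\sum_{j,k}\rho_{jk}^2\le\sum_{j,k}r_{jk}\rho_{jk}
=\sigma^{-2}\int_E\int G_n(\lambda-\lambda')\,d\mu(\lambda')\,d\mu(\lambda)=O(n^{2-\theta}).
\]
If $\cS=\{-1,1\}$, then $\hat f_0=0$. If $\cS=\{1\}$, then $\hat f_0=p$ and $\theta<\dim(0)$,
so the same decomposition gives $\sum_{j,k}r_{jk}=\int G_n\,d\mu=O(n^{2-\theta})$. By
\eqref{eq:ratio} and \eqref{eq:Y}, $U$ is at least a positive constant times
$n^{\theta-2\eta}$. This proves \eqref{eq:exponent}.

\emph{Borel sets.} The function $J^*$ is non-increasing on $(-2,0]$ and vanishes at $0$. It
is continuous, because $(1-\theta)\tau(\theta)$ is strictly decreasing wherever it is
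positive. So $J$ has the same three properties, and $\essinf_AJ=J(x_*)$, where $x_*$ is the
essential supremum of $A$. The law of $Z_n$ is absolutely continuous, so
$\PP(Z_n\in A)\le\PP(Z_n\le x_*)$. By \eqref{eq:exponent}, the lower limit in the theorem is
at least $J(x_*)$; when $x_*=0$ this is trivial.

For the upper limit, let $F_n$ be the distribution function of $Z_n$. It is log-concave by
Pr\'ekopa's theorem. For large $n$,
\[
F_n(1)-F_n(0)\ge\Psi(b_n)-2n\Psi(b_n+a_n/2)\ge\frac1{2n}.
\]
Fix $x\in(-2,x_*)$. For almost every $y\in[x,0]$, log-concavity gives
\[
F_n'(y)\ge F_n(y)\,\frac{\log F_n(1)-\log F_n(y)}{1-y}\ge\frac{F_n(x)}{6n}.
\]
The set $A\cap[x,0]$ has positive measure, so
$-\log\PP(Z_n\in A)\le-\log F_n(x)+O(\log n)$. Apply \eqref{eq:exponent} and let
$x\uparrow x_*$.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:main} also describes the conditioned field. By
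\eqref{eq:final} and Lemma~\ref{lem:upper}, $\EE|\Theta|^2=o(V_\Lambda(u))$. Thus, for $w$
solving \eqref{eq:fixed}, the laws of $(X_i)_{i\in\Lambda}$ under $\PP(\cdot\,|\,\cN=0)$ and
under $Q_w$ can be coupled at mean squared Cameron--Martin distance $o(V_\Lambda(u))$.
\end{remark}

\begin{remark}\label{rem:sharp}
Let $d=1$, and let $r$ be positive, convex and decreasing on $\{0,1,\dots\}$, with
$r(k)\log k\to c>0$. Take $\Lambda=\{1,\dots,n\}$ and choose $u$ so that $n\Psi(u)=t$ is
fixed. By \cite{my} (see also \cite[Section~6.5]{llr}),
\[
-\log\PP(M_n\le u)\longrightarrow
-\log\int\exp\bigl(-te^{\sqrt{2c}\,z-c}\bigr)\phi(z)\,dz
=t-\tfrac12(e^{2c}-1)t^2+O(t^3).
\]
On the other hand, \eqref{eq:dual} with $t_i=u$ gives $\liminf V_\Lambda(u)\ge t-ct^2$. Since
$e^{2c}-1>2c$, the conclusion of Theorem~\ref{thm:main}(a) fails for small $t$.

We do not claim that the other assumptions of Theorem~\ref{thm:main} are optimal. We have not
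obtained the sharp constant for the maximum when $r_-=\infty$, nor for the maximum modulus
when $\mu$ is purely singular.
\end{remark}

\begin{remark}
The closest sharp results that we know concern a fixed level. Bolthausen, Deuschel and
Zeitouni \cite{bdz} found the logarithmic asymptotics of the probability that the lattice
free field keeps one sign. Feldheim, Feldheim and Muirhead \cite{ffm} extended this to
stationary fields with a regular spectral singularity at the origin. The use of a shift of
the mean, at a cost given by a capacity, comes from these works. The proofs in \cite{ffm}
also contain estimates at levels of order $\sqrt{\log n}$ that distinguish between the
components of the spectral measure. Feldheim, Feldheim and Mukherjee \cite{ffmuk} showed that
the exponential rate of the probability of staying in a fixed strip vanishes exactly for
purely singular spectra. Theorem~\ref{thm:borel} quantifies this effect at growing levels.

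For non-negative correlations, the sufficiency in Corollary~\ref{cor:explicit}(i) can be
derived from the comparison inequality of Li and Shao \cite{ls}. General lower-tail bounds
for Gaussian maxima are given by Paouris and Valettas \cite{pv} and in \cite{lopes}. Mourtada
\cite{mourtada} characterizes small ball probabilities for arbitrary covariances, up to
constant factors in the level and in the exponent. In our setting a constant factor in the
level can change $-\log\PP(\cN=0)$ by a power of $|\Lambda|$, so such estimates do not yield
\eqref{eq:main}.

Minimizing a free energy over Gaussian trial laws is the self-consistent harmonic
approximation of statistical physics; Theorem~\ref{thm:main} shows that a version of it is
asymptotically exact for extrema. The transport identity \eqref{eq:entropy} follows the
method of Talagrand \cite{talagrand} and Cordero-Erausquin \cite{cordero}. What we add to
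that method is the test matrix $W$, which recovers the expected number of exceedances with
constant one.
\end{remark}

\end{document}
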